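\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\Gset}{\mathcal{G}}
\newcommand{\PhiI}{\Phi_{\mathrm I}}
\newcommand{\Pio}{\Pi_{\mathrm F}}

\title{Rent-Sufficiency Has a Short Proof: A Change of Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that classifies strategic agents can also audit the features they report. Ebrahimi and Franceschetti showed that, with linear costs and a non-degenerate population, the firm's value depends on its classifier only through the distribution of gaming rents. We give a short proof of this rent-sufficiency theorem. We measure a move by the share of the agent's score deficit that each route closes. In these units the classifier drops out of the agent's utility, and one identity describes all best responses, ties included. No optimization over supports or linear program is needed. The argument holds for every type, so under the leader-favorable tie-breaking of the original proof the non-degeneracy hypothesis can be removed.
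\end{abstract}

\section{Introduction}\label{sec:intro}
An applicant who falls short of a lender's threshold can earn the missing points, fake them, or walk away. The lender influences this choice through its score rule and through how often it checks each claim. Ebrahimi and Franceschetti \cite{EF} model the two decisions together. Their main structural result \cite[Theorem~5.4]{EF} is that the score rule reaches the firm's payoff only through the \emph{rent profile}: the joint law of the price of honest improvement, the savings from faking each feature, the loss when caught, and the labels.

Their proof, the only one we know of, has two layers. The first is a best-response theorem \cite[Theorem~4.1]{EF}. It splits the agent's problem according to the set of faked features, solves a covering program for each set, and prunes the best set to at most one feature. The second is a five-step argument \cite[Appendix~C]{EF}. It selects a best response measurably, discards a null set of indifferent types, checks that tie-breaking there is harmless, constructs a payoff kernel, and integrates. In this paper we reach the integration step with one identity.

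\textit{Paper overview and contributions.}
We first rewrite the agent's utility in shares of the score deficit (Section~\ref{sec:agent}). The utility of a move is then the average of the utilities of the routes it uses, less a nonnegative charge for extra detection risk. The case of equality tells us what the firm receives from \emph{every} best response (Lemma~\ref{lem:share}). Integrating gives the theorem (Section~\ref{sec:firm}). These two proofs are the whole argument, and they use no result of \cite{EF}.

\textit{A key takeaway.}
The weights and the threshold only fix the units in which an agent's effort is measured. After conversion to shares, two agents with the same rent coordinates face the same problem, whichever classifiers produced those coordinates.

\textit{Summary of contributions.}
(i) We derive rent-sufficiency from one identity. (ii) We extend it to all populations under leader-favorable tie-breaking. This includes the finite populations of \cite[Section~6]{EF}, where an optimal audit can leave a positive mass of agents indifferent. (iii) We give a precise form and a proof of the theorem's closing claim that rent-invariant directions are non-generic, and show by example that rent-invariance is not necessary for the optimal audit to stay fixed.

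Section~\ref{sec:related} credits earlier work, Section~\ref{sec:model} recalls the model, Sections~\ref{sec:agent} and~\ref{sec:firm} contain the proof, and Section~\ref{sec:disc} concludes. The appendices record the role of each assumption and give two supplements that the proof does not use.

\section{Related work}\label{sec:related}
\textit{Strategic classification.}
The framework is due to Hardt et al.\ \cite{HMPW}, and Kleinberg and Raghavan \cite{KR} study effort divided between improvement and gaming. Without audits, it is well known that an agent with linear costs can best-respond by moving one feature with the best ratio of weight to cost; see \cite{ABBN22} and \cite[Lemma~1]{EPSZ}. Ahmadi et al.\ \cite[Section~4]{ABBN21} explain this by writing the cost of a move as a convex combination of coordinate costs. Our identity is that averaging idea with the detection risk included, and we use its equality case to follow the firm's payoff.

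\textit{Audits in strategic classification.}
Audits have been designed to induce truthful reports \cite{EDV}, to encourage recourse \cite{ECDLV}, and to withstand the equilibrium that is worst for the principal \cite{DYZ}. The per-feature model, the rent profile, and the theorem proved here belong to \cite{EF}. The payoffs tabulated in Section~\ref{sec:agent} and the final integration against the rent profile also come from their proof.

\textit{Fixed charges.}
A detection risk that is triggered by any positive fake acts as a set-up cost. That problems with set-up costs have optima at extreme points goes back to Hirsch and Dantzig \cite{HD}. Lemma~\ref{lem:share} is an elementary instance of the same phenomenon.

\section{Model}\label{sec:model}
We use the model of \cite{EF} under the two conditions of their theorem: linear costs (Lin), and positive weights on the features that can be moved (W$>$0).

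\textit{Agents and movement.}
The classifier $(w,\theta)$ accepts $x\in\mathbb R^d$ if $\inn wx\ge\theta$. An agent at $x^0$ has deficit $g_0:=\theta-\inn w{x^0}$. An agent with $g_0\le0$ stays put and is accepted. An agent with $g_0>0$ is \emph{strategic}. It chooses an improvement $\delta\ge0$ supported on $\Iset$ and a fake $\gamma\ge0$ supported on $\Gset$, where $\Iset,\Gset\subseteq\{1,\dots,d\}$ are nonempty and may overlap. The unit costs $c^I_i$ and $c^G_j$ are positive, and we allow them to vary with the agent's type. Only $\delta$ can change the agent's binary label.

\textit{The audit profile.}
The audit profile $\pi$ specifies detection rates $p_j\in[0,1]$ for $j\in\Gset$. Acceptance is worth $u_+>0$, and being caught lowers this by $\Delta>0$. A move with $\inn w{\delta+\gamma}\ge g_0$ has expected utility
\begin{equation}\label{eq:EU}
EU=u_+-\inn{c^I}{\delta}-\inn{c^G}{\gamma}-P\Delta,
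\qquad P:=1-\prod_{j:\gamma_j>0}(1-p_j),
\end{equation}
where $P$ is the probability of being caught. Abstaining gives $0$, and a nonzero move that falls short gives negative utility. In \cite{EF}, $\Delta$ is sometimes a trait of the type and sometimes set by the firm as part of $\pi$. We cover both cases: in the second, read $\Delta$ from $\pi$ and omit it from the vector $\xi$ below.

\textit{The firm's objective.}
An agent is accepted honestly ($\mathrm{acc}$), rejected ($\mathrm{rej}$), caught ($\mathrm{caught}$), or accepted on an undetected fake ($\mathrm{fake}$). A real-valued function $F$ scores the outcome and the post-move label. As in \cite{EF}, an undetected fake receives the same score for either label. With types $t\sim\rho$ best-responding and inspection cost $K(p)$, the firm's value is
\begin{equation}\label{eq:firm}
\Pio(w,\theta,\pi)=\int\E\big[F(\text{outcome},\text{label})\mid t\big]\,d\rho(t)-K(p).
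\end{equation}
Tie-breaking is \emph{leader-favorable} if each agent picks a best response that the firm likes most.

\textit{The rent profile.}
For each type, define the honest price and the rents by
\[
\PhiI:=\min\{\inn{c^I}{\delta}:\inn w\delta\ge g_0\},
\qquad D_j:=\PhiI-g_0c^G_j/w_j\quad(j\in\Gset).
\]
A type is strategic exactly when $\PhiI>0$. Let $y$ be its initial label and $y^I$ its label after the cheapest honest move to the threshold. If there are several such moves, one is fixed independently of the audit, as the definition of $y^I$ requires. The \emph{rent profile} $\nu_{w,\theta}$ is the law under $\rho$ of
\[
\xi:=\big(\PhiI,(D_j)_{j\in\Gset},\Delta,y,y^I\big).
\]

\begin{example}[Running instance]\label{ex:run}
There is one feature, which can be improved at cost $c^I=2$ or faked at cost $c^G=1/12$. Let $w=1$ and $\theta\in[2,3]$, and fix $u_+=\Delta=1$. All agents have $y=0$, and $x^0$ is uniform on $[0,1]$. Then $g_0\in[1,3]$, $\PhiI=2g_0$, and $D_1=23g_0/12$. The firm scores $1$ for a correct decision and $0$ otherwise, and pays $K(p)=2p^2$.
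\end{example}

\section{Agents' best responses}\label{sec:agent}
Among the moves of a strategic agent are the following \emph{options}. Their payoffs are functions of $(\xi,\pi)$.
\begin{center}
\begin{tabular}{lll}
\toprule
Option $k$ & Agent's utility $v_k$ & Firm's payoff $r_k$\\
\midrule
$\bot$: abstain & $0$ & $F(\mathrm{rej},y)$\\
$0$: only improve & $u_+-\PhiI$ & $F(\mathrm{acc},y^I)$\\
$j\in\Gset$: only fake $j$ & $u_+-\PhiI+D_j-p_j\Delta$ & $p_jF(\mathrm{caught},y)+(1-p_j)F(\mathrm{fake},y)$\\
\bottomrule
\end{tabular}
\end{center}
Let $M=M(\xi,\pi)$ be the set of options that maximize $v_k$. We put $D_0=p_0=0$, so that honest improvement is one more route, with no rent and no risk.

\begin{lemma}[Share identity]\label{lem:share}
The expected payoffs that the firm receives from the best responses of a strategic agent are exactly the numbers $r_k$ with $k\in M$.
\end{lemma}
\begin{proof}
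It is strictly wasteful to move and fall short, to overshoot (scale the move down), or to overpay for the honest part of a move. Apart from abstention, each remaining move is described by its \emph{shares}
\[
s_0:=\inn w\delta/g_0,\qquad s_j:=w_j\gamma_j/g_0\quad(j\in\Gset),
\]
which are nonnegative and sum to $1$. By linearity, share $s_k$ costs $s_k(\PhiI-D_k)$. So \eqref{eq:EU} becomes
\begin{equation}\label{eq:share}
EU\;=\;u_+-\PhiI+\sum_k s_kD_k-P\Delta\;=\;\sum_k s_k\big[v_k-(P-p_k)\Delta\big],
\end{equation}
with sums over $k\in\{0\}\cup\Gset$. Now $P\ge p_k$ whenever $s_k>0$. Hence no move beats the best option, so each option in $M$ is a best response. Moreover, a best response has $k\in M$ and $P=p_k$ for every $k$ with $s_k>0$.

A best response that fakes nothing is option $\bot$ or $0$. One that fakes some $j$ has $j\in M$ and is caught with probability $p_j$. It therefore pays the firm $r_j$: either $s_0=0$ and the label is still $y$, or $P=p_0=0$ and the label does not affect the score.
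\end{proof}

Intuitively, splitting the deficit among several routes costs as much as drawing one route at random with probabilities $s_k$, but it exposes the agent to all of their audits at once.

\section{The firm's audit allocation}\label{sec:firm}
Following \cite{EF}, call the population \emph{non-degenerate} if its strategic types put no mass on any indifference hyperplane $\{v_k=v_l\}$, $k\ne l$. Each $v_k-v_l$ is a nonconstant affine function of $(\PhiI,(D_j)_j,\Delta)$, so this holds whenever these coordinates have a joint density. Call a direction $z$ \emph{rent-invariant} at $(w,\theta)$ if $\nu_{(w,\theta)+\varepsilon z}=\nu_{w,\theta}$ for all small $\varepsilon>0$. Finally, define
\begin{equation}\label{eq:Psi}
\Psi(\nu,\pi):=\int f(\xi,\pi)\,d\nu(\xi)-K(p),\qquad
f(\xi,\pi):=
\begin{cases}
F(\mathrm{acc},y),&\PhiI=0,\\
\max_{k\in M(\xi,\pi)}r_k,&\PhiI>0.
\end{cases}
\end{equation}

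\begin{theorem}[Rent-sufficiency; cf.\ {\cite[Theorem~5.4]{EF}}]\label{thm:main}
Assume \textnormal{(Lin)}, \textnormal{(W$>$0)}, and the objective \eqref{eq:firm}. Suppose that either the population is non-degenerate and ties are broken arbitrarily, or the population is arbitrary and tie-breaking is leader-favorable.
\begin{enumerate}
\item[\textup{(i)}] For every design, $\Pio(w,\theta,\pi)=\Psi(\nu_{w,\theta},\pi)$. In particular, classifiers with equal rent profiles have equal values under every audit profile, and
\begin{equation}\label{eq:two}
\sup_{w,\theta,\pi}\Pio(w,\theta,\pi)=\sup_{w,\theta}\ \sup_\pi\Psi(\nu_{w,\theta},\pi).
\end{equation}
A design attains the left side if and only if its audit attains the inner supremum and its classifier attains the outer one.
\item[\textup{(ii)}] The audit problem is unchanged along rent-invariant directions. At every classifier, these directions form a Lebesgue-null set.
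\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:share}, under leader-favorable tie-breaking every type $t$ contributes $f(\xi_t,\pi)$ to \eqref{eq:firm}. In a non-degenerate population $M$ is a singleton for almost every strategic type, so the same holds almost everywhere under any tie-breaking. The function $f(\cdot,\pi)$ is bounded, and it is Borel because it is determined by the labels and finitely many affine comparisons. Since $\xi_t$ has law $\nu_{w,\theta}$, integration gives $\Pio=\Psi(\nu_{w,\theta},\pi)$. The other statements in (i), and the first in (ii), follow at once.

(ii) Fix $j\in\Gset$. The quantity
\[
\int\arctan(\PhiI-D_j)\,d\nu_{w,\theta}=\int\arctan\big(g_0c^G_j/w_j\big)\,d\rho
\]
is determined by the rent profile, continuous in $(w,\theta)$, and strictly increasing in $\theta$. Its level set $Z$ through $(w,\theta)$ is therefore null, by Fubini's theorem. Every rent-invariant direction lies in the null set $\bigcup_{n\ge1}n\,(Z-(w,\theta))$.
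\end{proof}

In words, the firm may value a classifier by solving the audit problem for its rent profile. We write suprema in \eqref{eq:two} so as not to presuppose that optima exist. Where they do, it is the identity of maxima in \cite{EF}; see also Appendix~\ref{app:exist}.

\textit{What decoupling means.}
The theorem in \cite{EF} closes with the informal statement that exact decoupling of the two stages is confined to rent-invariant directions, which are non-generic. Its proof treats two properties as the same: that the rent profile is constant, and that the set of optimal audits is constant. If decoupling means the first, part (ii) proves the statement. If it means the second, rent-invariance is sufficient but not necessary, so that reading cannot be proved.

To see this, take Example~\ref{ex:run}. It is non-degenerate, since $g_0$ has no atoms and each $v_k-v_l$ is a nonconstant affine function of $g_0$. We have $v_0<0$ and $v_1\ge3/4-p$. For $p<3/4$ everyone fakes and the firm's value is $p-2p^2$. For $p\ge3/4$ its value is at most $1-9/8<0$. Thus $p=1/4$ is the unique optimal audit for every $\theta\in[2,3]$, although these thresholds all have different rent profiles.

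\section{Discussion and Conclusion}\label{sec:disc}
The two equalities in \eqref{eq:share} do separate jobs. The first removes the classifier from the agent's problem, and is the reason the theorem is true. The second reduces the firm's payoff to a finite list. This settles the existence of best responses, ties, and measurability together. Non-degeneracy is needed only to make the choice of tie-breaking rule irrelevant.

The first equality does not require agents to prefer a single route. Rent-sufficiency therefore stays exact when detection varies continuously with the shares faked, even if splitting a fake becomes optimal (Proposition~\ref{prop:mag}). We make no such claim for nonlinear costs, or for detection that depends on the raw magnitudes $\gamma_j$, since the change of units then leaves the classifier in the agent's utility.

\appendix
\section{Assumption ledger}\label{app:ledger}
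\begin{description}
\item[(Lin) and (W$>$0).] These make the cost of a share proportional to its size, which gives \eqref{eq:share}.
\item[Support-based detection.] The product form of $P$ is not needed. It is enough that $P$ depends only on the set of faked features, is $0$ on the empty set and $p_j$ on $\{j\}$, and is at least $p_j$ on every set containing $j$. The checks on different features may thus be arbitrarily correlated.
\item[Label-independent score for undetected fakes.] This is used only for a best response that both improves and fakes. Such a response requires $|M|\ge2$, so the assumption is unnecessary for non-degenerate populations.
\item[Additive objective.] This is used only in the final integration.
\end{description}

\section{Firm-side supplements}

\subsection{Existence of an optimal audit}\label{app:exist}
Suppose that $K$ is continuous and that the feasible audit profiles form a nonempty compact set, as they do under the severity cap of \cite{EF}. Then the inner supremum in \eqref{eq:two} is attained. Indeed, $v_k$ and $r_k$ are continuous in $\pi$. If $\pi_n\to\pi$, then $M(\xi,\pi_n)\subseteq M(\xi,\pi)$ for large $n$, so $\limsup_n f(\xi,\pi_n)\le f(\xi,\pi)$. As $f$ is bounded, Fatou's lemma shows that $\Psi(\nu,\cdot)$ is upper semicontinuous, and it therefore has a maximum.

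\subsection{Exact rent-sufficiency under share-dependent detection}
In \cite[Proposition~C.2]{EF}, a fake on $j$ is detected with probability $p_j\sigma(\beta w_j\gamma_j/g_0)$, for a nondecreasing $\sigma$ with $\sigma(0)=0$, and rent-sufficiency is recovered in the limit $\beta\to\infty$. The argument of $\sigma$ is $\beta s_j$. When $\sigma$ is continuous, the next result gives exact rent-sufficiency at each finite $\beta$, with a functional that depends on $\beta$.

\begin{proposition}[Share-dependent detection]\label{prop:mag}
Replace $P$ in \eqref{eq:EU} by $Q_\pi\big((w_j\gamma_j/g_0)_{j\in\Gset}\big)$, where $Q_\pi:[0,\infty)^{\Gset}\to[0,1]$ is continuous, nondecreasing in each argument, and zero at the origin. Suppose that the scores of caught and undetected fakes are both independent of the label. Credit the firm with the supremum of its payoff over each agent's best responses. Then $\Pio(w,\theta,\pi)$ is a function of $(\nu_{w,\theta},\pi)$.
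\end{proposition}
\begin{proof}
Fix $\pi$. Scaling a move down does not raise detection, so the reduction to shares and the first equality in \eqref{eq:share} still hold. A strategic agent thus chooses from the compact set $A$ consisting of the simplex of shares and an isolated point $\bot$. Its utility is a continuous function $U(a,\xi)$, so best responses exist. The firm's payoff is a bounded function $R(a,\xi)$, continuous on each of the three pieces $\{a=\bot\}$, $\{s_0=1\}$, and $\{s_0<1\}$. Neither function involves the classifier. The agent therefore contributes
\[
f_Q(\xi):=\sup\{R(a,\xi):(a,\xi)\in B\},\qquad
B:=\{(a,\xi):U(a,\xi)\ge U(a',\xi)\text{ for all }a'\in A\}.
\]
The set $B$ is closed, and each set $\{R>c\}$ is a countable union of compact sets. The same is then true of $B\cap\{R>c\}$ and of its projection $\{f_Q>c\}$. So $f_Q$ is Borel, and \eqref{eq:Psi} gives the firm's value once $f$ is replaced by $f_Q$ on $\{\PhiI>0\}$.
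\end{proof}

\end{document}
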